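# The Weakest Moment Condition for the Equivalence of Bernstein's and the Strong Central Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein's condition and the strong central condition are equivalent for bounded excess losses. Pérez Ortiz [2018] showed that they remain equivalent under exponential left tails if a moment of order larger than two is controlled by the second moment. We determine all moment conditions on the normalized excess loss that have this effect, for exponential and for lighter left tails. We then compute, with the sharp asymptotic constant, the largest learning rate at which Bernstein's condition guarantees the central inequality. We also obtain the optimal constant in the comparison of the excess risk with its annealed version, and the worst-case constant of Empirical Risk Minimization over large finite classes.

**Contents.** 1. Introduction · 2. Basic Theory · 3. Relation Among the Conditions · 4. Conclusion · A. A Concavity Lemma

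## 1. Introduction

A learning algorithm must tell good hypotheses from bad ones using a finite sample. The amount of data it needs depends on how noisy this comparison is for hypotheses that are nearly optimal.

As an illustration, suppose that we estimate the mean of a normal distribution with unit variance, and that the loss is half the squared error. A guess at distance $d$ from the truth has a normal excess loss with mean $d^2/2$ and variance $d^2$. The noise thus vanishes together with the signal, and the excess risk decreases at the *fast* rate $n^{-1}$ rather than the *slow* rate $n^{-1/2}$.

Two conditions express this feature for a general class $\mathcal H$ with excess losses $\varepsilon(h)$ and excess risks $E(h)=\mathbb P[\varepsilon(h)]$. *Bernstein's condition* asks that $\mathbb P[\varepsilon^2(h)]\le BE(h)$ for all $h$. The *strong central condition* asks that $\mathbb P[e^{-\eta\varepsilon(h)}]\le1$ for all $h$ and one $\eta>0$, the *learning rate*. For bounded excess losses, Van Erven et al. [2015] proved that they are equivalent.

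In the unbounded case neither implies the other. Pérez Ortiz [2018, Theorem 4.2.3] recovered the equivalence for excess losses with uniformly exponential left tails and bounded second moments, provided that
$$\sup_{h\in\mathcal H}\ \mathbb P\left[\Phi\left(\frac{\varepsilon(h)}{\mathbb P[\varepsilon^2(h)]^{1/2}}\right)\right]<\infty \tag{1.1}$$
for $\Phi(x)=|x|^\kappa$ and some $\kappa>2$. Under a stronger condition of Vapnik, Theorem 4.2.4 of the same work improves the leading constant in a risk bound of Grünwald and Mehta [2020].

The closest later result is Theorem 24 of Grünwald, Pérez-Ortiz and Mhammedi [2023]. It replaces (1.1) by a *squared-witness condition*, which keeps a fixed fraction of the second moment below a fixed threshold. It matches the inequalities $\mathbb P[\varepsilon^2(h)]\lesssim E(h)^\beta$, for all $\beta$ in an interval $[0,b)$, with a range of weak central conditions. The endpoint $\beta=1$, which corresponds to the strong central condition, is not reached. For log-likelihood ratios, Kaji [2026] characterized when the Hellinger distance controls the moments of the excess loss. In that setting the central condition is automatic, and the difficulty lies in the right tail.

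Our contributions are the following.

1. We characterize the functions $\Phi$ for which (1.1) gives each of the two implications (Theorem 3.2.1). Suppose that $\mathbb P\{\varepsilon(h)<-q(u)\}\lesssim e^{-u}$, with $q$ concave and unbounded. The equivalence holds for all such problems if and only if, as $x\to\infty$,
$$\Phi(x)/x^2\to\infty\qquad\text{and}\qquad \Phi(-x)\ge x^2e^{c\,q(\log x)}\ \text{ for some }c>0.$$

2. We remove Vapnik's condition from the bound with leading constant $1+O(\eta)$. We replace it by a necessary and sufficient condition and find the optimal constant (Theorem 3.3.1).

3. We determine the largest learning rate that is guaranteed for nearly optimal hypotheses (Theorem 3.4.1). Under the assumptions of Pérez Ortiz, with left tails of order $e^{-\lambda x}$, it tends to $\min\{2/B,\ \lambda(1-2/\kappa)\}$.

4. We show that the same quantities determine the worst-case excess risk of Empirical Risk Minimization (ERM), including its constant (Theorem 3.5.1).

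The rest of the paper is arranged as follows.

**Chapter 2** fixes the notation and states the conditions.

**Chapter 3** contains the results. It starts with two counterexamples and continues with the four theorems.

**Conclusion and Appendix.** Chapter 4 lists open questions, and Appendix A proves a calculus lemma.

## 2. Basic Theory

### 2.1. Excess Losses

Let $Z_1,\dots,Z_n$ be independent with distribution $\mathbb P$, and write $\mathbb P[\cdot]$ for expectation. Let $\ell(h,Z)$ be a measurable loss whose expectation is minimized over $\mathcal H$ at $h^*$. The excess loss is $\varepsilon(h)=\ell(h,Z)-\ell(h^*,Z)$. Its mean is $E(h)\ge0$ and its sample mean is $E_n(h)$. When $h$ is fixed we abbreviate
$$X=\varepsilon(h),\qquad Y=\max\{-X,0\},\qquad m=\mathbb P[X],\qquad v=\mathbb P[X^2].$$
Hypotheses with $v=0$ are left out of all quotients. Any countable family of laws with positive means defines a learning problem: use independent variables with these laws as losses, and add a hypothesis $h^*$ with loss zero.

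The cumulant generating function and the *annealed expectation* are
$$\psi_{-X}(\eta)=\log\mathbb P[e^{-\eta X}],\qquad A_\eta=A_\eta(h)=-\psi_{-X}(\eta)/\eta .$$
As in the proof of the inequality of Bennett [1962], we use the function
$$g(y)=\frac{e^y-1-y}{y^2}=\int_0^1(1-u)e^{uy}\,du .$$
It is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with $g(0)=1/2$ and $g(y)\le e^y$ for $y\ge0$. By definition,
$$\mathbb P[e^{-\eta X}]=1-\eta m+\eta^2\,\mathbb P[X^2g(-\eta X)]. \tag{2.1}$$
Since $\log z\le z-1$, it follows that
$$m-A_\eta\le\eta\,\mathbb P[X^2g(-\eta X)]. \tag{2.2}$$

Lower bounds on $A_\eta$ become risk bounds through the following inequality.

**Theorem 2.1.1** (Zhang [2006]). *Fix $\eta>0$ and a prior $\Pi_0$ on $\mathcal H$, and let $\Pi_n$ be a data-dependent distribution on $\mathcal H$. With probability at least $1-\delta$,*
$$\Pi_n[A_\eta(h)]\le \mathrm{IC}(\eta,n)+\frac{\log(1/\delta)}{\eta n},\qquad \mathrm{IC}(\eta,n)=\Pi_n[E_n(h)]+\frac{\mathrm{KL}(\Pi_n,\Pi_0)}{\eta n}.$$

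### 2.2. The Conditions

**Condition 1** (Bernstein). There is $B>0$ such that $\mathbb P[\varepsilon^2(h)]\le BE(h)$ for all $h$.

**Condition 2** (Strong central). There is $\bar\eta>0$ such that $\psi_{-\varepsilon(h)}(\bar\eta)\le0$ for all $h$.

Call $f:[0,\infty)\to[0,\infty)$ a *profile* if it is nondecreasing and concave. Every profile satisfies
$$f(s)\le f(cs)\le cf(s)\qquad(c\ge1). \tag{2.3}$$
Throughout, $q$ is an unbounded profile, so that $q(u)>0$ for $u>0$. The function $\Phi:\mathbb R\to[0,\infty)$ is measurable and bounded on bounded sets, and is otherwise arbitrary.

**Condition 3** (Left tail). There is $M\ge1$ such that $\mathbb P\{\varepsilon(h)<-q(u)\}\le Me^{-u}$ for all $u\ge0$ and all $h$.

**Condition 4** ($\Phi$-moment). The second moments $\mathbb P[\varepsilon^2(h)]$ are bounded over $\mathcal H$, and (1.1) holds.

The tail assumption of Pérez Ortiz is that $\sup_h\psi_{-\varepsilon(h)}(\eta)<\infty$ for some $\eta>0$. It is equivalent to Condition 3 with $q(u)=u/\lambda$ for some $\lambda>0$. Subgaussian left tails correspond to $q(u)=\tau\sqrt u$.

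**Lemma 2.2.1.** *Under Condition 3 there are $\eta_0,C_0>0$, depending only on $q$ and $M$, such that $\mathbb P[e^{\eta_0Y}]\le C_0$ and*
$$m-A_\eta\le\eta v+C_0\,\eta^{-1}e^{-\eta_0/(2\eta)}\qquad(0<\eta\le\eta_0/2). \tag{2.4}$$

*Proof.* By (2.3), $\mathbb P\{Y>q(1)u\}\le Me^{-u}$ for $u\ge1$. This gives the first claim with $\eta_0=1/(2q(1))$. For the second, apply (2.2). On $\{Y\le1/\eta\}$ we have $g(-\eta X)\le g(1)<1$. On the complement, $\eta^2Y^2g(\eta Y)\le e^{\eta Y}\le e^{\eta_0Y}e^{-\eta_0/(2\eta)}$. □

**Remark 2.2.2.** Our examples verify Condition 3 as follows. Suppose that for some $U>0$,
$$\mathbb P\{X<0\}\le\tfrac34,\qquad \mathbb P\{X<-q(\log\tfrac43)\}\le e^{-U},\qquad X\ge-q(U).$$
Then the tail bound holds with $M=1$. The three assumptions cover the ranges $u\le\log\frac43$, $\log\frac43<u<U$ and $u\ge U$, respectively.

## 3. Relation Among the Conditions

The two implications between Conditions 1 and 2 are governed by opposite sides of $\Phi$. The relevant growth properties are these.

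- **(G₋)** There is $c>0$ such that $\Phi(-x)\ge x^2e^{c\,q(\log x)}$ for all sufficiently large $x$.
- **(G₊)** $\Phi(x)/x^2\to\infty$ as $x\to+\infty$.

### 3.1. Two Counterexamples

Like the counterexamples of Pérez Ortiz [2018, Section 4.1], ours use a rare large value. Here its size and probability are fitted to $\Phi$ and $q$.

**Counterexample 3.1.1.** If (G₋) fails, there is a problem that satisfies Conditions 1, 3 and 4 but not Condition 2.

Choose $x_j\ge j$ with $\Phi(-x_j)<x_j^2e^{L_j/j}$, where $L_j=q(\log x_j)$. Put
$$\sigma_j=L_j/x_j,\qquad p_j=\tfrac12x_j^{-2}e^{-L_j/j}.$$
Then $L_j\to\infty$, and $\sigma_j\to0$ by (2.3). Let $W_j$ equal $-x_j$ with probability $p_j$, and each of $b_j\pm\tau_j$ with probability $(1-p_j)/2$, where
$$b_j=\frac{\sigma_j+p_jx_j}{1-p_j},\qquad \tau_j^2=\frac{1-p_jx_j^2}{1-p_j}-b_j^2 .$$
We have $0<b_j\to0$ and, for large $j$, $1/2\le\tau_j\le1$. We keep only large $j$. By construction $\mathbb P[W_j]=\sigma_j$ and $\mathbb P[W_j^2]=1$.

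Take the excess losses $X_j=\sigma_jW_j$. They have $m_j=v_j=\sigma_j^2$, so Condition 1 holds with $B=1$. Condition 4 holds because $\mathbb P[\Phi(W_j)]\le\frac12+\sup_{[-2,2]}\Phi$. Condition 3 follows from Remark 2.2.2 with $U=\log x_j$.

Keeping only the atom $-L_j$ in the last term of (2.1) gives
$$\mathbb P[e^{-\eta X_j}]-1\ge\eta m_j\left(-1+\tfrac\eta2e^{-L_j/j}g(\eta L_j)\right).$$
For each fixed $\eta>0$ the bracket tends to infinity. Thus Condition 2 fails.

**Counterexample 3.1.2.** If (G₊) fails, there is a problem that satisfies Conditions 2, 3 and 4 but not Condition 1.

Choose $x_j\to\infty$ with $x_j\ge1$ and $\Phi(x_j)\le Cx_j^2$, and any $L_j\to\infty$ with $0<L_j\le x_j$. Let $X_j=L_j$ with probability $x_j^{-2}$, and $X_j=0$ otherwise. Conditions 2 and 3 hold because $X_j\ge0$. Condition 4 holds because $v_j\le1$ and $\mathbb P[\Phi(X_j/\sqrt{v_j})]\le C+\Phi(0)$. However, $v_j/m_j=L_j\to\infty$.

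### 3.2. The Weakest Moment Condition

These are the only obstructions.

**Theorem 3.2.1.** *Fix $q$ and $\Phi$, and consider the learning problems that satisfy Conditions 3 and 4.*

1. *Bernstein's condition implies the strong central condition for all of them if and only if* (G₋) *holds.*
2. *The strong central condition implies Bernstein's condition for all of them if and only if* (G₊) *holds.*

*Proof.* Necessity was shown in Section 3.1. For sufficiency, let $K>0$ bound the supremum in (1.1), and let $V$ bound the second moments.

*Part 1.* Let the inequality in (G₋) hold for $x\ge x_0\ge1$, and put $\eta_1=\min\{c,\eta_0\}/4$. We claim that
$$\mathbb P[Y^2e^{\eta_1Y}]\le Cv \tag{3.1}$$
with $C$ independent of $h$. By Lemma 2.2.1 there is a constant $C_1$ with $\mathbb P[Y^4e^{2\eta_1Y}]\le C_1^2$. If $v\ge x_0^{-2}$, the left side of (3.1) is therefore at most $C_1\le C_1x_0^2v$.

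Otherwise write $v=e^{-2s}$, so that $e^s>x_0$. On $\{Y>1\}$ we have $Y/\sqrt v>e^s$, and hence $\Phi(X/\sqrt v)\ge(Y^2/v)e^{cq(s)}$. Consequently
$$\mathbb P[Y^2\mathbb 1\{Y>1\}]\le Kv\,e^{-cq(s)} .$$
Split the expectation in (3.1) over $\{Y\le1\}$, $\{1<Y\le q(4s)\}$ and $\{Y>q(4s)\}$. On the last set use the Cauchy–Schwarz inequality and Condition 3. This gives
$$\mathbb P[Y^2e^{\eta_1Y}]\le e^{\eta_1}v+Kv\,e^{\eta_1q(4s)-cq(s)}+C_1(Me^{-4s})^{1/2}.$$
Since $\eta_1q(4s)\le cq(s)$, the right side is at most $(e^{\eta_1}+K+C_1\sqrt M)v$. This proves (3.1).

For $\eta\le\eta_1$, inequalities (2.2) and (3.1) give $m-A_\eta\le\eta(\frac12+C)v$. Under Condition 1 this is at most $m$ for all sufficiently small $\eta$, uniformly in $h$. Then $A_\eta\ge0$, which is Condition 2.

*Part 2.* We follow the truncation argument of Pérez Ortiz. Given $\gamma\in(0,1)$, choose $x_\gamma>0$ such that $x^2\le\gamma\Phi(x)/K$ for $x>x_\gamma$. Then
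$$\mathbb P[X^2\mathbb 1\{X\le x_\gamma\sqrt v\}]\ge(1-\gamma)v. \tag{3.2}$$
Condition 2 and (2.1) now yield
$$m\ge\bar\eta\,\mathbb P[X^2g(-\bar\eta X)]\ge\bar\eta\,g(-\bar\eta x_\gamma\sqrt v)(1-\gamma)v. \tag{3.3}$$
Because $g(-\bar\eta x_\gamma\sqrt v)\ge g(-\bar\eta x_\gamma\sqrt V)>0$, Condition 1 follows. □

**Example 3.2.2.** For exponential left tails, (G₋) says that $\Phi(-x)\ge x^{2+c}$ eventually, for some $c>0$. The power assumed by Pérez Ortiz is thus indispensable on the left, where even $x^2\exp((\log x)^{0.99})$ fails. On the right, any superquadratic growth suffices.

For subgaussian left tails the threshold drops to $x^2\exp(c\sqrt{\log x})$. In that case no normalized moment of order larger than two needs to be bounded, on either side.

The need for (G₋) is particular to the exponent $\beta=1$. The next statement shows this, and gives the equivalence of Grünwald et al. [2023] one exponent at a time. Its truncation assumption follows from (3.2), and also from their squared-witness condition.

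**Proposition 3.2.3.** *Assume Condition 3. Suppose that $v\le V$ and $\mathbb P[X^2\mathbb 1\{X\le u\}]\ge cv$ for all $h$, with fixed $V,u,c>0$. For each $\beta\in(0,1)$ the following are equivalent:*

1. *There is $B$ such that $v\le Bm^\beta$ for all $h$.*
2. *There are $C,\eta_2>0$ such that $A_\eta\ge-C\eta^{1/(1-\beta)}$ for all $h$ and all $0<\eta\le\eta_2$.*

*Proof.* The first statement implies the second by (2.4) and the inequality $\eta Bm^\beta-m\le(\eta B)^{1/(1-\beta)}$. Conversely, we may assume that $\eta_2\le1$. Then (2.1) gives
$$\eta\,c\,g(-u)v\le m+C'\eta^{1/(1-\beta)}\qquad(0<\eta\le\eta_2).$$
If $m>0$, take $\eta=\eta_2(m/\sqrt V)^{1-\beta}$. If $m=0$, let $\eta\downarrow0$ to obtain $v=0$. □

### 3.3. The Optimal Leading Constant

To apply Theorem 2.1.1 one needs an inequality $E(h)\le\mu A_\eta(h)$. Finding the best $\mu$ is a moment problem, a point of view used for the central condition by Mehta and Williamson [2014].

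**Theorem 3.3.1.** *Given $B,\bar\eta>0$, let $y$ solve $g(y)=1/(\bar\eta B)$. For $0<\eta<\bar\eta$ define*
$$\mu(\eta)=\frac1{1-\eta B\,g(y\eta/\bar\eta)} .$$

1. *The number $\mu(\eta)$ is positive and finite. Under Conditions 1 and 2 with constants $B$ and $\bar\eta$, we have $E(h)\le\mu(\eta)A_\eta(h)$ for all $h$.*
2. *For every $B$, $\bar\eta$ and $\eta$, no smaller constant has this property.*
3. *Conversely, suppose that $\sup_hE(h)<\infty$, and that there are $C,\eta_2>0$ with $E(h)\le(1+C\eta)A_\eta(h)$ for all $h$ and all $0<\eta\le\eta_2$. Then Conditions 1 and 2 hold.*

*Proof.* Put $\theta=\eta/\bar\eta$.

*Part 1.* The function $\theta\mapsto\theta g(\theta y)$ is strictly increasing. This is clear for $y=0$. Otherwise it is a positive multiple of a chord slope from the origin of the strictly convex function $\theta\mapsto e^{\theta y}-1-\theta y$. Hence $\eta Bg(\theta y)=\theta g(\theta y)/g(y)<1$.

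By Lemma A.0.1, the function $F(z)=g(\theta g^{-1}(z))$ is positive, increasing and concave on $(0,\infty)$. Its tangent $\alpha_0+\alpha_1z$ at $z_0=1/(\bar\eta B)$ therefore lies above $F$ and has $\alpha_0,\alpha_1\ge0$. Condition 2 and (2.1) give $\mathbb P[X^2g(-\bar\eta X)]\le m/\bar\eta$. Since $g(-\eta X)=F(g(-\bar\eta X))$, we obtain
$$\mathbb P[X^2g(-\eta X)]\le\alpha_0Bm+\alpha_1m/\bar\eta=BmF(z_0)=Bm\,g(\theta y).$$
The claim follows from (2.2).

*Part 2.* Fix $\gamma>0$, and suppose first that $y\ne0$. Let $x=-y/\bar\eta$, let $J$ be Bernoulli with parameter $p$, and put
$$X=m+x(J-p),\qquad m=(1+\gamma)px^2/B.$$
For small $p$ we have $v=m^2+p(1-p)x^2\le Bm$. For each fixed $\zeta>0$,
$$\psi_{-X}(\zeta)=-\zeta m+p\zeta^2x^2g(-\zeta x)+O(p^2).$$
At $\zeta=\bar\eta$ this equals $-\gamma p\bar\eta x^2/B+O(p^2)$, so Condition 2 holds for small $p$. At $\zeta=\eta$ it shows that
$$A_\eta/m\to1-\eta Bg(\theta y)/(1+\gamma)\qquad(p\downarrow0).$$
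If $y=0$, then $\bar\eta B=2$. A normal variable with small mean $m$ and variance $Bm/(1+\gamma)$ then satisfies both conditions and has exactly this ratio. Now let $\gamma\downarrow0$.

*Part 3.* Condition 2 is immediate. For small $\eta$ we have $A_\eta\ge(1-C\eta)m$. Substituting in (2.1) gives, for fixed $h$,
$$\mathbb P[X^2g(-\eta X)]\le Cm+m^2/2+O(\eta).$$
By Fatou's lemma $v\le(2C+m)m$, which proves Condition 1. □

**Corollary 3.3.2.** *Suppose that Conditions 1, 3 and 4 hold and that $\Phi$ satisfies* (G₋). *Then Condition 2 holds for some $\bar\eta$. For each $\eta\in(0,\bar\eta)$, with probability at least $1-\delta$,*
$$\Pi_n[E(h)]\le\mu(\eta)\left(\mathrm{IC}(\eta,n)+\frac{\log(1/\delta)}{\eta n}\right).$$

*Proof.* Combine Theorems 3.2.1, 3.3.1 and 2.1.1. □

**Remark 3.3.3.** As $\eta\downarrow0$, we have $\mu(\eta)=1+\eta B/2+O(\eta^2)$. Grünwald and Mehta [2020] obtain the constant $(1+\eta u)/(c(1-\eta/\bar\eta))$ from Condition 2 and the witness condition $\mathbb P[X\mathbb 1\{X\le u\}]\ge cm$. Bernstein's condition supplies $c=1-B/u$, and optimizing over $u$ gives $1+2\sqrt{\eta B}+O(\eta)$.

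Pérez Ortiz reaches $1+O(\eta)$ under Vapnik's condition, which requires $\mathbb P[|X|^\kappa]^{1/\kappa}\lesssim m$. That condition is asserted there to follow from Bernstein's condition and (1.1), but it does not. The normal example of the Introduction with $0<d\le1$ satisfies both, while $\sqrt v/m\ge2/d$. Theorem 3.3.1 does cover this example.

### 3.4. The Exact Learning Rate

We now make the first part of Theorem 3.2.1 quantitative. Fix $B>0$, $M,K\ge1$, and a profile $r$ with $r(0)=0$. Let $\mathcal C$ be the class of random variables with $m>0$ that satisfy $v\le Bm$, the tail bound of Condition 3, and
$$\mathbb P\left[Y^2e^{r(\log_+(Y^2/v))}\right]\le Kv. \tag{3.4}$$
Here $\log_+=\max\{\log,0\}$. The choice $r(s)=(\kappa/2-1)s$ controls the left moment of order $\kappa$, and $r\equiv0$ imposes nothing. Define
$$D(s)=1+r(s)+\log(1+q(s)),\qquad \Lambda(s)=\frac{q(s+r(s))}{D(s)} .$$

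The following facts, as $s\to\infty$, are consequences of (2.3).

- $D(s)\to\infty$, $q(s+r(s))\asymp q(s)$, and $\Lambda(s)=O(s)$.
- Replacing $s$ by $s'\sim s$ multiplies each of $q,r,D,\Lambda$ by $1+o(1)$.
- $\Lambda$ is bounded if and only if $q=O(r)$, which is (G₋) for the moment in (3.4).

By convexity, the set of $\eta\ge0$ with $\psi_{-X}(\eta)\le0$ is an interval. The largest learning rate guaranteed at excess risk $m$ is
$$\eta^*(m)=\inf_{X\in\mathcal C,\ \mathbb P[X]=m}\ \sup\{\eta\ge0:\psi_{-X}(\eta)\le0\}.$$

**Theorem 3.4.1.** *As $m\downarrow0$,*
$$\eta^*(m)\sim\min\left\{\frac2B,\ \frac1{\Lambda(\log(1/m))}\right\}.$$
*In particular, the leading term depends on neither $M$ nor $K$.*

The proof uses two lemmas. In this section we write
$$s=\log(1/m),\qquad U=s+r(s),\qquad Q=q(U),\qquad D=D(s),\qquad \Lambda=Q/D.$$

**Lemma 3.4.2.** *Fix $\gamma\in(0,1)$. As $m\downarrow0$,*
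$$A_\eta\ge m\,(1-\eta B/2-o(1)),$$
*uniformly over $X\in\mathcal C$ with mean $m$ and over $0<\eta\le\min\{2/B,(1-\gamma)/\Lambda\}$.*

*Proof.* By (2.2),
$$m-A_\eta\le\eta Bm/2+T,\qquad T=\eta\,\mathbb P[Y^2(g(\eta Y)-\tfrac12)].$$
Since $T$ increases with $\eta$, it suffices to show that $T=o(m)$ for the largest admissible $\eta$. For this value, $\eta Q\le(1-\gamma)D$ and $1/\eta=O(s)$. Put $L=q((1+\gamma)U)$, so that $\eta L\le(1-\gamma^2)D$ by (2.3). We consider three ranges of $Y$.

*The range $Y\le1/s$.* Its contribution is at most $\eta Bm(g(\eta/s)-\frac12)=o(m)$.

*The range $1/s<Y\le L$.* When $Y>1/s$ we have $\log(Y^2/v)\ge s-2\log s-\log B$. For large $s$, (2.3) and (3.4) therefore give
$$\mathbb P[Y^2\mathbb 1\{Y>1/s\}]\le KBm\,e^{-(1-\gamma^2/2)r(s)}.$$
Use $g(\eta Y)\le e^{(1-\gamma^2)D}$ and $\eta\le D/q(s)$. The contribution is at most
$$KBmD\exp\left((1-\gamma^2)D-\log q(s)-r(s)+\gamma^2r(s)/2\right).$$
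Since $\log q(s)+r(s)=D-O(1)$ and $r(s)\le D$, this is $O(mDe^{-\gamma^2D/2})=o(m)$.

*The range $Y>L$.* Its contribution is at most $\eta^{-1}\mathbb P[e^{\eta Y}\mathbb 1\{Y>L\}]$. Let $\theta=(1-\gamma)D/U$, which is at most $1-\gamma$ for large $s$. By (2.3), $\eta q(u)\le\theta u$ for $u\ge U$. With $u_j=(1+\gamma)U+j$, summation over the sets $\{q(u_j)<Y\le q(u_{j+1})\}$ gives
$$\mathbb P[e^{\eta Y}\mathbb 1\{Y>L\}]\le\sum_{j\ge0}Me^{\theta u_{j+1}-u_j}\le\frac{Me}{1-e^{-\gamma}}\,e^{-(1+\gamma)(1-\theta)U}.$$
Finally, $(1-\theta)U\ge U-D=s-O(\log s)$. The contribution is thus at most $m^{1+\gamma}s^{O(1)}=o(m)$. □

The extremal variables combine a small symmetric fluctuation with a rare jump. Gaussian and Poisson components play a similar role in the refinements of Bennett's inequality studied by Pinelis [2009].

**Lemma 3.4.3.** *For all small $m$ there is a variable*
$$X_m=a+\sigma\xi-LJ\ \in\ \mathcal C$$
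*with mean $m$. Here $\xi$ is a uniform random sign, $J$ is an independent Bernoulli variable with parameter $p$, and*
$$a\sim m,\qquad\sigma^2\sim Bm,\qquad L\sim\Lambda D,\qquad pL=m\,e^{-(1+o(1))D}. \tag{3.5}$$

*Proof.* Put $\omega=\exp\big(r(\log(Q^2/(Bm)))\big)$ and
$$L=Q-1,\qquad p=\frac m{DQ^2\omega},\qquad a=m+pL,\qquad\sigma^2=Bm-m^2-p(1-p)L^2 .$$
We have $pQ^2\le m/D=o(m)$, $\log\omega=(1+o(1))r(s)$ and $\log Q=\log q(s)+O(1)$. These give (3.5). The mean of $X_m$ is $m$, and its second moment is $v=Bm$.

For small $m$ we have $X_m\ge-Q$ and $\omega\ge e^{r(s)}$, so that $p\le me^{-r(s)}=e^{-U}$. Since $\sigma\to0$, Remark 2.2.2 applies.

It remains to check (3.4). On $\{J=0\}$, the variable $Y$ vanishes unless $\xi=-1$, and $Y^2\le\sigma^2\le v$. This event contributes at most $v/2$. The event $\{J=1\}$ contributes at most $pQ^2\omega=m/D$, which is at most $v/2$ for small $m$. □

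*Proof of Theorem 3.4.1.* Write $\eta_m=\min\{2/B,1/\Lambda\}$ and fix $\gamma\in(0,1)$. At $\eta=(1-\gamma)\eta_m$, Lemma 3.4.2 gives $A_\eta\ge m(\gamma-o(1))>0$. Thus $\eta^*(m)\ge(1-\gamma)\eta_m$ for small $m$.

For the opposite inequality take $\eta=(1+\gamma)\eta_m$. We have
$$\psi_{-X_m}(\eta)=-\eta a+\log\cosh(\eta\sigma)+\log\big(1+p(e^{\eta L}-1)\big),$$
and both logarithms are nonnegative. If $\eta_m=2/B$, the first logarithm is asymptotic to $(1+\gamma)\eta m$, so it exceeds $\eta a$. If $\eta_m=1/\Lambda$, then $\eta L\sim(1+\gamma)D$ and
$$\frac{p(e^{\eta L}-1)}{\eta m}=\frac{pL}m\cdot\frac{e^{\eta L}-1}{\eta L}=e^{(\gamma+o(1))D}\to\infty.$$
As $e^{\eta a}-1\sim\eta m$, the second logarithm then exceeds $\eta a$. In both cases $\psi_{-X_m}(\eta)>0$, so $\eta^*(m)\le(1+\gamma)\eta_m$. □

**Example 3.4.4.** With $s=\log(1/m)$, the theorem gives the following values.

| $q(u)$ | $r(u)$ | Leading term of $\eta^*(m)$ |
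|---|---|---|
| $u/\lambda$ | $(\kappa/2-1)u$, $\kappa>2$ | $\min\{2/B,\ \lambda(1-2/\kappa)\}$ |
| $\tau\sqrt u$ | $\rho\sqrt u$, $\rho>0$ | $\min\{2/B,\ \rho/\tau\}$ |
| $u/\lambda$ | $u^\alpha$, $0<\alpha<1$ | $\lambda s^{\alpha-1}$ |
| $u/\lambda$ | $0$ | $\lambda(\log s)/s$ |

The first row is also exact for the two-sided assumption $\mathbb P[|X|^\kappa]\le Kv^{\kappa/2}$ of Pérez Ortiz, for every $K>1$. Indeed, that assumption implies (3.4) with constant $K+1$. Conversely, $\mathbb P[|X_m|^\kappa]/v^{\kappa/2}\to1$, because the jump contributes at most $1/(BD)$.

**Remark 3.4.5.** There is a matching statement for the other implication. Under Conditions 2 and 4 and (G₊), inequality (3.3) first shows that $v\to0$ uniformly as $m\to0$. It then shows that $v\le(2/\bar\eta+o(1))m$. Normal excess losses attain this constant.

### 3.5. Rates for Empirical Risk Minimization

Consider problems with at most $N\ge2$ hypotheses whose nonzero excess losses lie in $\mathcal C$. For $0<\delta\le1/2$, let $R(n,N,\delta)$ be the infimum of the numbers $\rho$ with the following property: in every such problem, with probability at least $1-\delta$, all empirical risk minimizers have excess risk at most $\rho$.

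In this section we write $t=\log(N/\delta)$ and $s=\log(n/t)$, and define
$$\Lambda_B=\max\{B,\Lambda(s)\},\qquad\Gamma=\frac{\Lambda_B^2}{\Lambda_B-B/2}.$$
Note that $\Lambda_B\le\Gamma\le2\Lambda_B$, and that $\Gamma=2B$ when $\Lambda(s)\le B$.

**Theorem 3.5.1.** *If $n/t\to\infty$, then $R(n,N,\delta)\le(1+o(1))\Gamma t/n$. If moreover $t/D(s)\to\infty$, then*
$$R(n,N,\delta)\sim\Gamma\,\frac{\log(N/\delta)}n .$$

*Proof.* Fix $\gamma\in(0,1/2)$.

*Upper bound.* Put $\rho=\Gamma t/((1-2\gamma)n)$, so that $\rho\ge Be^{-s}$. An empirical risk minimizer has $E_n(h)\le0$, and Markov's inequality gives $\mathbb P\{E_n(h)\le0\}\le e^{-n\eta A_\eta}$. By a union bound, it suffices to find for each $h$ with $m>\rho$ some $\eta$ such that $n\eta A_\eta\ge t$.

If $\rho<m\le s^2e^{-s}$, then $\log(1/m)\sim s$ uniformly. Lemma 3.4.2, with $\gamma/2$ in place of $\gamma$, applies to $\eta=(1-\gamma)/\Lambda_B$. It yields
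$$n\eta A_\eta\ge(1-\gamma-o(1))\,nm/\Gamma\ge t.$$
If $m>s^2e^{-s}$, use (2.4) with $\eta=\eta_0/(2s)$. Its right side is $O(m/s)$, so $A_\eta\ge m/2$ for large $s$. Hence $n\eta A_\eta\ge\eta_0st/4\ge t$.

*Lower bound.* Put $m=(1-\gamma)\Gamma t/n$. Then $\log(1/m)\sim s$, so (3.5) holds with $D=D(s)$ and $\Lambda=\Lambda(s)$. Take $N-1$ independent copies of $X_m$ as the nonzero excess losses. Define
$$\theta=B/\Lambda_B,\qquad z=na/L,\qquad k=\lceil(1-\theta)z\rceil.$$
A given copy has a negative sample mean if the two independent events
$$\mathcal E_1=\Big\{\sigma\sum_{i\le n}\xi_i<-\theta na\Big\},\qquad \mathcal E_2=\Big\{\sum_{i\le n}J_i\ge k\Big\}$$
both occur.

For $\mathcal E_1$ we use the moderate deviation principle [Dembo and Zeitouni, 1998, Theorem 3.7.1]. It states that if $t\to\infty$ and $t/n\to0$, then for each $x\ge0$,
$$\log\mathbb P\Big\{\sum_{i\le n}\xi_i<-x\sqrt{nt}\Big\}=-x^2t/2+o(t).$$
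By monotonicity this is uniform over bounded $x$. Since $\theta^2nm\le2Bt$, we obtain
$$-\log\mathbb P(\mathcal E_1)=\theta^2nm/(2B)+o(t).$$

If $\theta=1$, the event $\mathcal E_2$ is certain. Otherwise $\Lambda_B=\Lambda$ and $z\asymp t/D\to\infty$, so that $k\le2z\le n$ eventually. By (3.5), $np=ze^{-(1+o(1))D}=o(t)$. The binomial estimate $\mathbb P(\mathcal E_2)\ge(np/k)^ke^{-2np}$ gives
$$-\log\mathbb P(\mathcal E_2)\le(1+o(1))kD+o(t)=(1-\theta)nm/\Lambda_B+o(t).$$

Now $\theta^2/(2B)+(1-\theta)/\Lambda_B=1/\Gamma$. Each copy therefore has a negative sample mean with probability $\pi\ge e^{-(1-\gamma+o(1))t}$, and eventually $(N-1)\pi\ge2\delta$. By independence, some copy does so with probability at least $1-e^{-2\delta}>\delta$. On that event every empirical risk minimizer has excess risk $m$. Hence $R\ge m$, and we let $\gamma\downarrow0$. □

**Remark 3.5.2.** It follows that ERM has a bound of order $\log(N/\delta)/n$, uniformly over $\mathcal C$, if and only if $q=O(r)$. This is the same threshold as for the strong central condition. Under the assumptions of Pérez Ortiz, $\Lambda(s)\to\kappa/(\lambda(\kappa-2))$. In the regime of the theorem, ERM then has the Gaussian constant $2B$ exactly when $\lambda B(1-2/\kappa)\ge1$.

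Pérez Ortiz asked whether Bernstein's condition gives fast rates for ERM with unbounded losses. In this uniform sense the answer is no, even with exponential left tails and a moment bound as in the third row of Example 3.4.4. Additional logarithmic factors appear in earlier upper bounds obtained by truncation; see Lecué and Mendelson [2012] and the inequalities of Adamczak and Kutek [2023].

Some restriction on $t$ is needed for the lower bound, since Chebyshev's inequality always gives $R\le BN/(n\delta)$.

## 4. Conclusion

We determined which moment conditions of the form (1.1) make Bernstein's and the strong central condition equivalent. On the right, any superquadratic growth is enough. On the left, the required growth is set by the quantiles of the tail. For the moments in (3.4), the single function $\Lambda$ gives both the largest learning rate and the worst-case constant of ERM.

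The necessity statements in Theorem 3.2.1 concern classes of problems. An individual problem can satisfy both conditions without satisfying any of these moment bounds.

**Open Questions**

1. What is the exact value of $\eta^*(m)$ at fixed $m$, where $M$ and $K$ can matter?
2. Does Theorem 3.5.1 have a counterpart with sharp constants for infinite classes under entropy assumptions?

## A. A Concavity Lemma

**Lemma A.0.1.** *For $\theta\in(0,1)$, the function $F(z)=g(\theta g^{-1}(z))$ is positive, increasing and concave on $(0,\infty)$.*

*Proof.* Positivity is clear, and $F'(g(y))=\theta g'(\theta y)/g'(y)>0$. With $k=g''/g'$, the logarithmic derivative of this expression is $\theta k(\theta y)-k(y)$. We show that it is nonpositive.

By the integral formula for $g$, the number $k(y)$ is the mean of the density on $(0,1)$ proportional to $u(1-u)e^{uy}$. It is positive, and it increases with $y$ because its derivative is a variance. This settles the case $y\ge0$.

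Let $y=-z<0$. After the substitution $x=zu$, the number $zk(-z)$ is the mean of the density
$$f_z(x)\propto x(1-x/z)_+e^{-x},\qquad x>0.$$
The ratio $f_{\theta z}/f_z$ is nonincreasing on $(0,z)$, so its covariance with $x$ under $f_z$ is nonpositive. This says that $\theta zk(-\theta z)\le zk(-z)$, as required. □

## Popular Summary

A poor prediction rule can look good on a sample because of a few very lucky observations. One standard guarantee of fast learning limits the typical size of such luck, and another limits the influence of its extremes. When losses are bounded, the two guarantees say the same thing. We work out how rare extreme observations must be for this to remain true with unbounded losses, and how much accuracy is lost when they are more frequent.
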